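# Near-Optimal Exploration in Model-based Reinforcement Learning with Squared Reward Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learning often explores by perturbing the reward and calling an ordinary planner on the fitted model. For the kernelized nonlinear regulator, Wang and Li (2023) stated a worst-case regret of $\tilde O((d_{\mathcal S}+d_\phi)^{3/2}H^{7/2}\sqrt K)$ for such an algorithm. We square the Gaussian perturbation and refit the model on replayed episodes. With the same planning oracle, the regret becomes $\tilde O(\sqrt{d_\phi\ell\tau HK})$ plus a term that is polylogarithmic in $K$. Here $\tau\le H$ bounds the span of the optimal value functions, and $\ell\le d_\phi$ is at most of the order of the state dimension plus the action dimension. The leading term also improves on the worst-case bounds known for optimistic planning. Under the normalization of Wang and Li at a fixed noise level, it is $\sqrt{d_\phi\min\{d_\phi,\log|\mathcal A|\}HK}$, and we prove a matching lower bound. We also show that their linear perturbation can incur regret $\Omega(K/\log K)$ when the noise level is of order $(\log K)^{-1/2}$.

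## 1 Introduction

In model-based reinforcement learning (MBRL), an agent fits a model to the trajectories it has seen and chooses its next policy by planning in that model. The approach is attractive when interaction is expensive, and it underlies many data-efficient methods for control (Chua et al., 2018; Pathak et al., 2019).

The cost of interaction is measured by regret. The standard route to $\sqrt K$ worst-case regret over $K$ episodes is optimistic planning, which maximizes jointly over policies and plausible models (Kakade et al., 2020). Practical algorithms often avoid this step by modifying the reward and passing a single model to an ordinary planner. Wang and Li (2023) studied such an algorithm, `PlanEx`, for the kernelized nonlinear regulator (KNR) with feature dimension $d_\phi$, state dimension $d_{\mathcal S}$ and horizon $H$. Their bound is worse than that of optimistic planning in both the dimensions and the horizon. A similar loss of $\sqrt{d_\phi}$ is familiar from randomized exploration in linear bandits (Agrawal and Goyal, 2013). This raises a question.

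*Can a randomized reward and an ordinary planner attain the optimal regret in the dimensions and the horizon, as well as in $K$?*

We answer positively for large $K$ in the setting of Wang and Li. Our algorithm, `PlanSq`, rewards the squared disagreement between the fitted model and one randomly perturbed copy. After a warm-up it holds the model fixed for long epochs and refits it only on replayed episodes. The estimation error then behaves like the perturbation itself, so the perturbation no longer has to be inflated by a confidence radius.

**Contribution.** The table lists leading terms up to logarithms. Here $d_{\mathcal A}$ is the action dimension, which is $\log|\mathcal A|$ for a finite action set.

| Algorithm | Planner | Worst-case regret |
|---|---|---|
| `PlanEx`, as stated by Wang and Li | ordinary | $(d_{\mathcal S}+d_\phi)^{3/2}H^{7/2}\sqrt K$ |
| LC³ (Kakade et al., 2020) | optimistic | $\sqrt{d_\phi(d_\phi+d_{\mathcal S}+H)H^3K}$ |
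| `PlanSq`, any noise level | ordinary | $H\sqrt{d_\phi\min\{d_\phi,d_{\mathcal S}+d_{\mathcal A}\}K}$ |
| `PlanSq`, fixed signal-to-noise ratio | ordinary | $\sqrt{d_\phi\min\{d_\phi,1+d_{\mathcal A}\}HK}$ |

- We prove the last two rows with at most one Gaussian sample and one planner call per episode (Theorem 4.3). With low-dimensional states and actions, the leading term grows as $\sqrt{d_\phi}$, although we compete with all policies. A second tuning improves the first row for every $K$, up to logarithms.
- We prove that the last row is optimal up to logarithms (Theorem 5.1).
- We identify a gap in the optimism argument for `PlanEx` and give an instance on which its regret is nearly linear (Proposition 5.2). Our proofs do not use the results of Wang and Li.

**Related Work.** Kakade et al. (2020) introduced regret minimization for the KNR and asked for sharp lower bounds. Wang et al. (2024) obtain horizon-free bounds by optimistic planning. Their dimension factor is the square root of an eluder dimension times a metric entropy, which is at least linear in $d_\phi$ for a general KNR. Sukhija et al. (2025) use an ordinary planner with a deterministic bonus, and their bound grows as the $3/2$ power of the information gain. Flynn et al. (2026) obtain square-root dependence on the information gain for the Bayesian regret of posterior sampling. Hu and Simchi-Levi (2026) use bounded state densities to separate the roles of states and actions in a different kernel model, and our Lemma A.2 is similar in spirit.

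Worst-case analyses of randomized value functions include Russo (2019) and Zanette et al. (2020). In linear bandits, Kitamura et al. (2026) take the absolute value of the perturbation, and our nonnegative perturbation rests on the same idea. Randomized algorithms attain the minimax rate for linear bandits on curved action sets (Abeille et al., 2025) and, with one linear optimization per round, on general fixed action sets (arXiv:2612.40460). We claim no novelty for that phenomenon in bandits. In control, the noise also determines which features are observed, and the planner can exploit errors in the model. Most of our work goes into these two difficulties.

Several other ingredients are borrowed. Disagreement rewards come from Pathak et al. (2019). Separating the design from the regression noise goes back to Auer (2002), and Gaussian widths are used for design by Wagenmaker et al. (2021). Our induction over epochs follows Agarwal et al. (2014), the variance argument follows Azar et al. (2017), and the Hellinger change of measure follows Foster et al. (2021). Writing a martingale as the average of two Gaussians is a classical device; see Eldan and Lehec (2014).

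## 2 Background

### 2.1 Reinforcement Learning

We consider an episodic MDP with states in $\mathbb R^{d_{\mathcal S}}$, action set $\mathcal A$, horizon $H$, a fixed initial state $s_1$, and known rewards $r_h(s,a)\in[0,1]$. Let $V_h^\pi$ be the value functions of a policy $\pi$, and let $V_h^*$ and $Q_h^*$ be the optimal value and action-value functions. The agent executes $\pi^k$ in episode $k$. We write
$$
\operatorname{gap}(\pi)=V_1^*(s_1)-V_1^\pi(s_1),\qquad R(K)=\sum_{k=1}^K\operatorname{gap}(\pi^k).
$$
As usual, we assume that optimal policies exist and that the suprema below are measurable. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_M^2=x^\top Mx$, and $\Phi$ for the standard normal distribution function. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

### 2.2 The Online Nonlinear Control Problem

The KNR dynamics are
$$
s_{h+1}=W^*x_h+\epsilon_h,\qquad x_h=\phi(s_h,a_h)\in\mathbb R^{d_\phi},\qquad \epsilon_h\sim N(0,\sigma^2I),
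$$
with independent noise. The map $\phi$ and the level $\sigma$ are known, and $W^*$ is unknown.

**Assumption 2.1 (Bounded Model).** There are known constants with $\|\phi\|\le B_\phi$ and $\|W^*\|\le B_W$.

We call $\rho=\max\{1,B_\phi B_W/\sigma\}$ the signal-to-noise ratio. Wang and Li take $B_\phi=1/\sqrt H$ and $B_W=O(\sqrt H)$, and treat $\sigma$ as a constant, so that $\rho=O(1)$. After rescaling, we assume $\sigma=1$, $\|\phi\|\le1$ and $\|W^*\|\le\rho$. Two further quantities enter our bound. Neither restricts the model.

*Span.* Let $\tau\in[1,H]$ be a known upper bound on $\operatorname{sp}(V_h^*)=\sup V_h^*-\inf V_h^*$ for all $h$. One may always take
$$
\tau=\min\{H,\ 1/(2\Phi(-\rho))\}.\tag{2.1}
$$
Indeed, any two transition laws are within total variation distance $1-2\Phi(-\rho)$, so $\operatorname{sp}(V_h^*)\le1+(1-2\Phi(-\rho))\operatorname{sp}(V_{h+1}^*)$.

*Action dimension.* Let $d_{\mathcal A}\in[0,\infty]$ have the following property. For every $\varepsilon\in(0,1)$ there is a set $\mathcal A_\varepsilon$ of at most $(3/\varepsilon)^{d_{\mathcal A}}$ actions such that each $\phi(s,a)$ is within $\varepsilon$ of some $\phi(s,a')$ with $a'\in\mathcal A_\varepsilon$. For finite $\mathcal A$ we can take $d_{\mathcal A}=\log|\mathcal A|$. If $\mathcal A$ is the unit ball of $\mathbb R^p$ and $\phi$ is $C$-Lipschitz in $a$ with $C\ge1$, we can take $d_{\mathcal A}=p(1+\log C)$. Define
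$$
\ell=\min\bigl\{d_\phi,\ \lceil d_{\mathcal A}+\min\{d_{\mathcal S},\rho^2\}\rceil\bigr\}.\tag{2.2}
$$

### 2.3 Model-based RL with a Planning Oracle

We use the same oracle as Wang and Li.

**Assumption 2.2 (Planning Oracle).** Given rewards $\{r'_h\}$ and a matrix $W$, the call $\operatorname{Plan}(s_1,\{r'_h\},W)$ returns a policy that is optimal from $s_1$ for these rewards in the KNR with parameter $W$.

We call it only with bounded nonnegative rewards, and it need not return any value function.

## 3 Exploration with Squared Randomized Reward

Put
$$
D=d_\phi+d_{\mathcal S},\quad \delta=(\rho DHK)^{-10},\quad L=\log(1/\delta),\quad \beta=18DL,\quad m=\min\{d_{\mathcal S},\ell\}.
$$
The algorithm takes a warm-up length $K_0$, a gain $c$ and two caps $B_0,B_1$. We set $\gamma=cm/B_0$. Let $\mathsf N_p(\Lambda)$ be the law of a $p\times d_\phi$ matrix with independent $N(0,\Lambda^{-1})$ rows.

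**(i) Model Fitting.** During the warm-up we use ridge regression on all earlier transitions $(x,s')$:
$$
\Lambda_k=\rho^{-2}I+\sum xx^\top,\qquad W^k=\Bigl(\sum s'x^\top\Bigr)\Lambda_k^{-1}.\tag{3.1}
$$
At its end we set
$$
\bar W=W^{K_0+1},\qquad\bar\Lambda=\Lambda_{K_0+1},\qquad\Gamma_1=\bar\Lambda/\beta,\qquad\tilde x=x\cdot\mathbf 1\{\gamma\|x\|^2_{\bar\Lambda^{-1}}\le1\}.\tag{3.2}
$$
Thus $\tilde x$ discards features that the warm-up covered poorly. Each later epoch has a first pass, which selects policies, and a replay, which executes them again. The next model is
$$
W'=\Bigl(\bar W\Gamma_1+\sum_{\text{replay}}s'\tilde x^\top\Bigr)\Bigl(\Gamma_1+\sum_{\text{replay}}\tilde x\tilde x^\top\Bigr)^{-1},\tag{3.3}
$$
where the sums run over the replay of that epoch only.

**(ii) Planning.** We draw one Gaussian matrix $\Xi$ and add a capped version of $c\|\Xi\phi(s,a)\|^2$ to the reward at every step. Up to the factor $c$, this is the squared disagreement between the fitted model and a copy with $m$ perturbed rows.

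> **Algorithm 1: Planning with Squared Randomized Reward (`PlanSq`)**
>
> 1. *Warm-up.* For $k=1,\dots,K_0$:
>    - Compute (3.1), draw $\Xi_k\sim\mathsf N_m(\Lambda_k)$, and set $b_k(x)=\min\{B_0,c\|\Xi_kx\|^2\}$.
>    - Execute $\pi^k=\operatorname{Plan}(s_1,\{r_h+b_k\circ\phi\},W^k)$.
> 2. Compute (3.2). Set $W=\bar W$ and $n=K_0$.
> 3. Repeat the following epoch, stopping once $K$ episodes have been played in total.
>    - *First pass.* For $i=1,\dots,n$, draw $\Xi_i\sim\mathsf N_m(\Gamma_i)$ and set $b_i(x)=\min\{B_1,c\|\Xi_i\tilde x\|^2\}$. Execute $\pi_i=\operatorname{Plan}(s_1,\{r_h+b_i\circ\phi\},W)$, and set $\Gamma_{i+1}=\Gamma_i+\sum_h\tilde x_h\tilde x_h^\top$ from that episode.
>    - *Replay.* Execute each of $\pi_1,\dots,\pi_n$ once more.
>    - Replace $W$ by $W'$ from (3.3), and $n$ by $2n$.

Every epoch restarts from the same $\Gamma_1$. Unless we say otherwise, the parameters are as follows, with $\kappa=10^6$ (we do not optimize constants):
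$$
K_0=\lceil K/\beta\rceil,\quad B_0=\kappa^2\tau H\beta,\quad B_1=\kappa\tau,\quad c=\max\Bigl\{\sqrt{\tfrac{\tau HK}{\ell d_\phi L}},\ 6B_0H\beta^2L\Bigr\}.\tag{3.4}
$$

## 4 Theoretical Analysis

The analysis rests on two facts.

- The squared perturbation is optimistic on average. As a result, the warm-up covers every policy whose gap is small.
- The error of a refitted model is a sum of two Gaussian matrices and a small remainder. Each of the two has covariance no larger than that of the perturbations in the preceding first pass.

### 4.1 Optimism on Average

We measure how poorly the warm-up covers a policy by
$$
U(\pi)=\mathbb E_\pi\min\Bigl\{1,\gamma\sum_{h=1}^H\|x_h\|^2_{\bar\Lambda^{-1}}\Bigr\},
$$
where $\mathbb E_\pi$ refers to a fresh trajectory of $\pi$ in the true model. Put
$$
\zeta=\frac{2\kappa\tau H\beta}{cm},\qquad Q_0=K_0\zeta+(c\ell L+HB_0\beta)\,d_\phi L.
$$

**Lemma 4.1 (Warm-up).** Take any parameters with $K_0\le K$, $B_0\ge\kappa\tau H$ and $\gamma\ge\beta$. There is a random variable $G\ge0$ such that
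$$
B_0U(\pi)\le672\,(4\operatorname{gap}(\pi)+G)\quad\text{for all }\pi,\qquad
\mathbb E\Bigl[\sum_{k\le K_0}\operatorname{gap}(\pi^k)+K_0G\Bigr]\lesssim Q_0.
$$

*Proof.* This is proved in §A.2. ∎

The per-episode cost $\zeta$ contains the squared confidence radius $\beta$. This is why the warm-up lasts only about $K/\beta$ episodes.

### 4.2 Gaussian Representation of the Estimation Error

**Lemma 4.2 (Gaussian Representation).** Fix an epoch with $n\le K$, and let $\mathcal F$ be the history up to the end of its first pass. On an enlarged probability space there are an $\mathcal F$-measurable matrix $\Omega\succeq\Gamma_1$ and matrices $\Xi^+,\Xi^-$, each with conditional law $\mathsf N_{d_{\mathcal S}}(\Omega)$ given $\mathcal F$, such that with probability at least $1-5\delta$,
$$
\Gamma_{n+1}\preceq\Omega,\qquad\|\Xi^\pm\Omega^{1/2}\|^2\le\beta,\qquad\bigl\|(W'-W^*-\Xi^+-\Xi^-)\Omega^{1/2}\bigr\|\le7.
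$$

*Proof.* This is proved in §A.3. ∎

The two matrices need not be independent. The first pass shows that the planner gains little from a typical perturbation. Lemma 4.2 transfers this conclusion to the error of the next model.

### 4.3 Regret Analysis

**Theorem 4.3.** Suppose that Assumptions 2.1 and 2.2 hold.

(a) With the parameters (3.4), for every $K\ge1$,
$$
\mathbb E[R(K)]\lesssim\sqrt{d_\phi\,\ell\,\tau HK}\;L^{5/2}+\tau H^2\ell\,d_\phi D^3L^7.
$$

(b) With $K_0=K$, $B_0=\kappa\tau H$ and $c=\max\{\sqrt{\tau HK\beta/(m\ell d_\phi)},\,B_0\beta/m\}$, for every $K\ge1$,
$$
\mathbb E[R(K)]=\tilde O\Bigl(\sqrt{d_\phi D\,(\ell/m)\,\tau H^3K}\Bigr)\le\tilde O\bigl(D^{3/2}H^2\sqrt K\bigr),
$$
where $\tilde O$ hides powers of $L$.

*Proof.* This is proved in §A.4. ∎

Taking $\tau=H$ in (a) gives the third row of the table, with only logarithmic dependence on $\rho$. When $\rho=O(1)$, (2.1) and (2.2) give the fourth row.

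The additive term in (a) is large. Up to logarithms, the first term dominates only when $K\ge\tau H^3\ell d_\phi D^6$, and we do not claim optimality for smaller $K$.

## 5 Lower Bounds

### 5.1 Optimality of the Leading Term

**Theorem 5.1.** Let $d_{\mathcal S}\ge2$, $3\le\tau\le H$ and $K\ge d_\phi^2$, and let $u$ be an integer with $1\le u<d_\phi$. For every algorithm there is a KNR with $2^u$ actions, $\rho^2\le1+2\log\tau$ and $\operatorname{sp}(V_h^*)\le\tau$ for all $h$, on which
$$
\mathbb E[R(K)]\gtrsim\sqrt{d_\phi\,u\,\tau HK}.
$$

*Proof.* This is proved in §B.1. ∎

On these instances $\ell\lesssim u+\log\tau$, so the leading term of Theorem 4.3(a) is sharp up to logarithms. The case $\tau=3$ has $\rho\le2$ and, after rescaling, satisfies the normalization of Wang and Li. We do not know whether the term $\min\{d_{\mathcal S},\rho^2\}$ in (2.2) is necessary when it is much larger than $d_{\mathcal A}$.

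### 5.2 A Comparison with Linear Perturbation

`PlanEx` uses the rewards $\max\{r_h+\phi^\top\xi_h^k,0\}$ with Gaussian vectors $\xi_h^k$. The proof of its optimism lemma shows that, for each fixed trajectory, the perturbation exceeds the model error with probability at least $\Phi(-1)$. It then asserts the same after averaging over trajectories. This step fails. Without clipping, the planner sees only $\mathbb E[x_h]^\top\xi^k_h$, which can vanish while $\mathbb E\|x_h\|_{\Lambda_k^{-1}}$ is large.

**Proposition 5.2.** For every sufficiently large $K$ there is a KNR with $H=3$, $d_{\mathcal S}=1$, $d_\phi=2$, three actions, $\|\phi\|\le1/\sqrt H$, $\|W^*\|\le\sqrt{2H}$ and $\sigma=1/(12\sqrt{\log K})$, on which `PlanEx`, with the parameters prescribed by Wang and Li, has $\mathbb E[R(K)]\gtrsim K/\log K$.

*Proof.* This is proved in §B.2. ∎

Their theorem does not display its dependence on $\sigma$, but the constants in its proof are polynomial in $1/\sigma$. Proposition 5.2 rules out such a bound. It does not rule out a bound with much worse dependence on $\sigma$. On the same instance, `PlanSq` has regret $\tilde O(\sqrt K)$.

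## A Proof of Main Result

### A.1 Good Events and Parameters

Write $d=d_\phi$. Note that $L\ge6$, $\beta\ge216$ and $18\ell L\le\beta$. For functions $f_h$ of the state and action, or of the feature, let $\langle f\rangle^W_\pi$ be the expectation of $\sum_{h\le H}f_h$ along $\pi$ in the model $W$. We omit the superscript when $W=W^*$. Let $q_W(\pi)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$, where $P$ and $Q$ are the trajectory laws of $\pi$ under $W$ and $W^*$.

All matrices $\Lambda_k$ and $\Gamma_i$ dominate $I/(\rho^2\beta)$. Under (3.4) we have $\gamma\ge6H\beta^2L$ and $\|\tilde x\|^2_{\Gamma_1^{-1}}\le\beta/\gamma$. Hence every trajectory satisfies
$$
\sum_h\tilde x_h\tilde x_h^\top\preceq\alpha\Gamma_1,\qquad\alpha=1/(6\beta L).\tag{A.1}
$$
If $\Xi\sim\mathsf N_m(\Lambda)$, then $\|\Xi x\|^2$ has the law of $\|x\|^2_{\Lambda^{-1}}\chi_m^2$. Lemma C.2 therefore gives
$$
\mathbb E\min\{B,c\|\Xi x\|^2\}\ge\tfrac1{24}\min\{B,cm\|x\|_{\Lambda^{-1}}^2\}.\tag{A.2}
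$$

**Lemma A.1 (Confidence Events).** Let $\mathcal G_k=\{\|(W^k-W^*)\Lambda_k^{1/2}\|^2\le\beta\}$. With probability at least $1-\delta$, all $\mathcal G_k$ with $k\le K_0+1$ hold.

*Proof.* With $M_k=\sum\epsilon x^\top$, we have $(W^k-W^*)\Lambda_k^{1/2}=(M_k-\rho^{-2}W^*)\Lambda_k^{-1/2}$. The second term has norm at most $1$. Apply Lemma C.1(a) to each $v$ in a $1/2$-net of the unit sphere of $\mathbb R^{d_{\mathcal S}}$, of size at most $5^{d_{\mathcal S}}$. With probability at least $1-\delta$, for all such $v$ and all $k$,
$$
\|M_k^\top v\|^2_{\Lambda_k^{-1}}\le2d_{\mathcal S}\log5+2L+d\log(1+\rho^2HK)\le2DL.
$$
So $\|M_k\Lambda_k^{-1/2}\|^2\le8DL$, and $(1+\sqrt{8DL})^2\le\beta$. ∎

The next lemma is the source of $\ell$. It says that no policy can steer the system to the features where a random function is unusually large, even if the policy knows that function.

**Lemma A.2 (Typical Features).** Let $Y$ be a random Lipschitz function on the unit ball of $\mathbb R^d$, with $\mathbb P(Y(x)>0)\le\delta^{4\ell}$ for each fixed $x$. Then for each $h$,
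$$
\mathbb E\sup_\pi\mathbb P_\pi\bigl(Y(x_h)>\delta\operatorname{Lip}(Y)\bigr)\le\delta.
$$

*Proof.* If $\ell=d$, take a $\delta$-net of the ball with at most $(3/\delta)^d\le\delta^{-2\ell}$ points. With probability at least $1-\delta^{2\ell}$ we have $Y\le0$ on the net, and then $Y\le\delta\operatorname{Lip}(Y)$ everywhere.

Otherwise $\ell\ge d_{\mathcal A}+\min\{d_{\mathcal S},\rho^2\}$. Let
$$
S=\{s:\ Y(\phi(s,a))>0\text{ for some }a\in\mathcal A_\delta\}.
$$
The event in the lemma implies $s_h\in S$. For each fixed $s$ we have $\mathbb P(s\in S)\le\delta^{4\ell-2d_{\mathcal A}}$, which settles $h=1$.

For $h\ge2$ and any policy, the law of $s_h$ is a mixture of laws $N(\mu,I)$ with $\|\mu\|\le\rho$. Let $p_\mu$ be the density of $N(\mu,I)$, and let $\nu$ be that of $N(0,vI)$ with $v\ge1$. A Gaussian integral gives
$$
\int p_\mu^2/\nu=\Bigl(\frac{v^2}{2v-1}\Bigr)^{d_{\mathcal S}/2}\exp\Bigl(\frac{\|\mu\|^2}{2v-1}\Bigr).
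$$
This is at most $e^{\rho^2}$ for $v=1$, and at most $e\rho^{d_{\mathcal S}}$ for $v=\rho^2$. The better choice gives a bound $\chi\le\delta^{-\min\{d_{\mathcal S},\rho^2\}}$. By Cauchy–Schwarz, $\sup_\pi\mathbb P_\pi(s_h\in S)\le\sqrt{\chi\,\nu(S)}$. By Jensen's inequality and Fubini's theorem, its expectation is at most $(\chi\,\delta^{4\ell-2d_{\mathcal A}})^{1/2}\le\delta^\ell$. ∎

**Lemma A.3 (Cost of the Perturbation).** In the warm-up, $\sum_k\mathbb E\langle b_k\rangle_{\pi^k}\lesssim(HB_0+c\ell L)dL$. Under (3.4), the same bound holds for $\sum_{i\le n}\mathbb E\langle b_i\rangle_{\pi_i}$ in each epoch with $n\le K$.

*Proof.* Condition on the history before warm-up episode $k$, and put
$$
Y(x)=\|\Xi_kx\|-\sqrt{18\ell L}\,\|x\|_{\Lambda_k^{-1}}.
$$
Since $m\le\ell$, Lemma C.2 shows that $Y$ satisfies the hypothesis of Lemma A.2 and that $\mathbb E\operatorname{Lip}(Y)^2\lesssim\rho^2\beta^2$. For every $x$,
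$$
b_k(x)\le\min\{B_0,36c\ell L\|x\|^2_{\Lambda_k^{-1}}\}+2c\delta^2\operatorname{Lip}(Y)^2+B_0\mathbf 1\{Y(x)>\delta\operatorname{Lip}(Y)\}.
$$
Summed over the episode, the last two terms have expectation $O((B_0+c)/K)$. The supremum in Lemma A.2 covers the dependence of $\pi^k$ on $\Xi_k$. The first terms sum to at most
$$
(HB_0+36c\ell L)\min\Bigl\{1,\sum_h\|x_h\|^2_{\Lambda_k^{-1}}\Bigr\}.
$$
Now apply Lemma C.4, using $\Lambda_{K_0+1}\preceq(1+\rho^2HK)\Lambda_1$.

In an epoch, repeat the argument with $\Gamma_i$, $\tilde x\in\{x,0\}$ and $B_1\le B_0$. There $\Gamma_{n+1}\preceq(1+K)\Gamma_1$ by (A.1). ∎

### A.2 Optimality

Let $A_h=V_h^*-Q_h^*$. Then $0\le A_h\le1+\tau\le2\tau$ and $\langle A\rangle_\pi=\operatorname{gap}(\pi)$. For $\epsilon\sim N(0,I)$ define
$$
f_h(\mu)=\mathbb EV^*_{h+1}(\mu+\epsilon),\qquad g_h(x)=\nabla f_h(W^*x),\qquad e^W_h(x)=f_h(Wx)-f_h(W^*x).
$$

**Lemma A.4 (Value Error).** The map $g_h$ is bounded by $\tau$ and is $\tau\rho$-Lipschitz. With $\Delta=W-W^*$,
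$$
|e_h^W(x)|\le\min\bigl\{\tau,\ |g_h(x)^\top\Delta x|+\tfrac\tau2\|\Delta x\|^2\bigr\}.\tag{A.3}
$$
Moreover, $\langle\|g\|^2\rangle_\pi\le2\tau H$ for every $\pi$.

*Proof.* Let $v$ be a unit vector and $V=V_{h+1}^*(\mu+\epsilon)$. Differentiating the Gaussian density gives
$$
v^\top\nabla f_h(\mu)=\operatorname{Cov}(v^\top\epsilon,V),\qquad v^\top\nabla^2f_h(\mu)v=\operatorname{Cov}((v^\top\epsilon)^2,V).
$$
Hence $\|\nabla f_h\|^2\le\operatorname{Var}V\le\tau^2/4$ and $\|\nabla^2f_h\|\le\tau$. This gives the bounds on $g_h$. Taylor's theorem and $\operatorname{sp}(f_h)\le\tau$ give (A.3).

Put $u_h=V_h^*-\inf V_h^*\in[0,\tau]$, and let $\bar u_h$ be the conditional mean of $u_{h+1}(s_{h+1})$ given $(s_h,a_h)$. Rewards are nonnegative, so $\inf V_h^*\ge\inf V_{h+1}^*$. Thus $u_h(s_h)-\bar u_h\le r_h+A_h$. Since $u_{H+1}=0$,
$$
\langle\|g\|^2\rangle_\pi\le\mathbb E_\pi\sum_h\bigl(u_{h+1}(s_{h+1})^2-\bar u_h^2\bigr)\le\mathbb E_\pi\sum_h\bigl(u_h(s_h)^2-\bar u_h^2\bigr)\le2\tau\langle r+A\rangle_\pi.
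$$
Finally, $\langle r+A\rangle_\pi=V_1^*(s_1)\le H$. ∎

**Lemma A.5 (Planning Inequality).** Let $0\le b\le B$ with $B\ge\tau$, and let $\hat\pi=\operatorname{Plan}(s_1,\{r_h+b\circ\phi\},W)$. Write $e=e^W$. For every $\pi$,
$$
\operatorname{gap}(\hat\pi)+2\langle b\rangle^W_\pi\le4\bigl[\operatorname{gap}(\pi)+\langle b\rangle_{\hat\pi}+\langle|e|\rangle_\pi+\langle|e|\rangle_{\hat\pi}\bigr]+12H\tau\,q_W(\pi)+12HB\,q_W(\hat\pi).
$$

*Proof.* The Bellman equation reads $r_h=V_h^*(s)-f_h(Wx)+e_h-A_h$. Telescoping in the model $W$ gives $\langle r\rangle^W_\pi=V_1^*(s_1)+\langle e-A\rangle_\pi^W$. The optimality of $\hat\pi$ therefore implies
$$
\langle A\rangle^W_{\hat\pi}+\langle b\rangle^W_\pi\le\langle A+|e|\rangle^W_\pi+\langle b+|e|\rangle^W_{\hat\pi}.
$$
Multiply by $2$ and use the following three cases of Lemma C.3(a):
$$
\begin{aligned}
\operatorname{gap}(\hat\pi)&\le2\langle A\rangle_{\hat\pi}^W+4H\tau\,q_W(\hat\pi),\\
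\langle A+|e|\rangle_\pi^W&\le2\langle A+|e|\rangle_\pi+6H\tau\,q_W(\pi),\\
\langle b+|e|\rangle^W_{\hat\pi}&\le2\langle b+|e|\rangle_{\hat\pi}+4HB\,q_W(\hat\pi).\qquad∎
\end{aligned}
$$

**Proof of Lemma 4.1.** Define $U_k$ like $U$, with $\Lambda_k$ in place of $\bar\Lambda$. Let $U_k'$ be the same expectation taken in the model $W^k$. Put
$$
G_k=\sup_\pi\{B_0U_k(\pi)/672-4\operatorname{gap}(\pi)\}\in[0,B_0].
$$
The sequence $G_k$ is nonincreasing. We take $G=G_{K_0+1}$, which gives the first claim.

Suppose that $\mathcal G_k$ holds, and let $\theta=cm/(\kappa\beta)=B_0\gamma/(\kappa\beta)\ge\tau$. By (A.3) and the AM–GM inequality,
$$
|e_h^{W^k}(x)|\le\|g_h(x)\|^2/\theta+\min\{\tau,\theta\beta\|x\|^2_{\Lambda_k^{-1}}\}.
$$
We have $H\tau\le B_0/\kappa$, $\theta\beta=\gamma B_0/\kappa$ and $\gamma\ge\beta$. Lemmas A.4 and C.3(b) therefore give, for all $\pi$,
$$
\langle|e^{W^k}|\rangle_\pi\le\zeta+B_0U_k(\pi)/\kappa,\qquad q_{W^k}(\pi)\le13\min\{U_k(\pi),U_k'(\pi)\}.\tag{A.4}
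$$
Lemma C.3(a) then gives $U_k\le28U_k'$. Let $\mathbb E_k$ denote expectation given the history before episode $k$. By (A.2), for each fixed $\pi$,
$$
2\,\mathbb E_k\langle b_k\rangle^{W^k}_\pi\ge B_0U_k'(\pi)/12\ge B_0U_k(\pi)/336.
$$

Now take $\mathbb E_k$ in Lemma A.5. By (A.4), the error terms involving $\pi$ are at most
$$
4\zeta+160B_0U_k(\pi)/\kappa\le4\zeta+B_0U_k(\pi)/672.
$$
For the terms involving $\pi^k$, let $y_k=\mathbb E_{\pi^k}\min\{1,\sum_h\|x_h\|^2_{\Lambda_k^{-1}}\}$. Then $B_0U_k(\pi^k)\le cm\,y_k$, and $q_{W^k}(\pi^k)\le13\beta y_k$ by Lemma C.3(b). Taking the supremum over $\pi$, we obtain on $\mathcal G_k$
$$
\mathbb E_k\operatorname{gap}(\pi^k)+G_k\le8\zeta+\mathbb E_k\bigl[4\langle b_k\rangle_{\pi^k}+(4cm+156HB_0\beta)\,y_k\bigr].
$$
Off $\mathcal G_k$ the left side is at most $2B_0$. Sum over $k$, and use Lemmas A.1, A.3 and C.4 together with $K_0G\le\sum_{k\le K_0}G_k$. ∎

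### A.3 Estimation Error

**Proof of Lemma 4.2.** Put
$$
\Sigma_i=\mathbb E_{\pi_i}\sum_h\tilde x_h\tilde x_h^\top,\qquad\bar\Gamma=\Gamma_1+\sum_{i\le n}\Sigma_i,\qquad\Omega=2\bar\Gamma.
$$

*Step 1: the first pass.* Let $S_i=\Gamma_{i+1}-\Gamma_i$ and $T=\Gamma_1^{-1/2}\sum_i(S_i-2\Sigma_i)\Gamma_1^{-1/2}$. For a unit vector $v$, the variable $X_i=v^\top\Gamma_1^{-1/2}S_i\Gamma_1^{-1/2}v/\alpha$ lies in $[0,1]$ by (A.1). Conditionally on the past and on $\pi_i$, we thus have $\mathbb Ee^{X_i}\le e^{2\mathbb EX_i}$. Markov's inequality for the resulting supermartingale gives
$$
\mathbb P(v^\top Tv>3dL\alpha)\le\delta^{3d}.
$$
Take a union bound over a $\delta$-net of the sphere with at most $\delta^{-2d}$ points. Since $3dL\alpha\le1/2$ and $\|T\|\le2n\alpha\le K$, with probability at least $1-\delta$ we have $T\preceq(1/2+2\delta K)I\preceq I$. This says that $\Gamma_{n+1}\preceq\Omega$.

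*Step 2: the replay covariance.* Let $\hat\Gamma=\Gamma_1+\sum_{\text{replay}}\tilde x\tilde x^\top$, and write $\hat\Gamma=\bar\Gamma^{1/2}(I+E)\bar\Gamma^{1/2}$. Given $\mathcal F$, the replay episodes are independent. By (A.1), $E=\sum_i(Z_i-\mathbb EZ_i)$ for independent matrices with $0\preceq Z_i\preceq\alpha I$ and $\sum_i\mathbb EZ_i\preceq I$. In particular $\sum_i\mathbb EZ_i^2\preceq\alpha I$. Lemma C.1(b) gives
$$
\mathbb P(\|E\|>\beta^{-1/2})\le2d\,e^{-1/(3\alpha\beta)}=2d\delta^2\le\delta.
$$

*Step 3: Gaussian completion.* List the replay transitions in order, and stop just before the first one that would violate $\sum\tilde x\tilde x^\top\preceq\Omega$. Whether a transition is kept is known before its noise is drawn. Let $M^\circ=\sum\epsilon\tilde x^\top$ and $S^\circ=\sum\tilde x\tilde x^\top$, summed over the kept transitions. With an independent standard Gaussian matrix $Z$, define
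$$
\Xi^\pm=\bigl(M^\circ\pm Z(\Omega-S^\circ)^{1/2}\bigr)\Omega^{-1}.
$$
Fix a matrix $\Theta$. Integrating out $Z$ first gives
$$
\mathbb E\bigl[e^{\operatorname{tr}(\Theta^\top\Xi^\pm\Omega)}\mid\mathcal F\bigr]
=e^{\operatorname{tr}(\Theta\Omega\Theta^\top)/2}\;\mathbb E\bigl[e^{\operatorname{tr}(\Theta^\top M^\circ)-\operatorname{tr}(\Theta S^\circ\Theta^\top)/2}\mid\mathcal F\bigr].
$$
The last expectation equals $1$, because each factor $\exp(\epsilon^\top\Theta\tilde x-\|\Theta\tilde x\|^2/2)$ has conditional mean $1$. Hence $\Xi^\pm\sim\mathsf N_{d_{\mathcal S}}(\Omega)$ given $\mathcal F$. By Lemma C.2, both bounds $\|\Xi^\pm\Omega^{1/2}\|^2\le\beta$ hold with probability at least $1-2\delta$.

*Step 4: the remainder.* Intersect these events with $\mathcal G_{K_0+1}$. Then $\hat\Gamma\preceq\Omega$, so all transitions are kept and $M^\circ$ equals the full sum $M$. Consequently
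$$
\Xi^++\Xi^-=M\bar\Gamma^{-1},\qquad\|M\bar\Gamma^{-1/2}\|\le\sqrt{2\beta}.
$$
By (3.3), $W'-W^*=((\bar W-W^*)\Gamma_1+M)\hat\Gamma^{-1}$. Therefore
$$
(W'-W^*-\Xi^+-\Xi^-)\bar\Gamma^{1/2}=(\bar W-W^*)\Gamma_1\bar\Gamma^{-1/2}(I+E)^{-1}+M\bar\Gamma^{-1/2}\bigl((I+E)^{-1}-I\bigr).
$$
The first term has norm at most $2$, since $\|(\bar W-W^*)\Gamma_1^{1/2}\|\le1$ and $\Gamma_1\preceq\bar\Gamma$. The second has norm at most $\sqrt{2\beta}\cdot2\beta^{-1/2}$. Finally, $\sqrt2(2+2\sqrt2)\le7$. ∎

We measure the quality of a model by how far its error can exceed half the gap of a policy:
$$
\mathcal E_W(\pi)=4\langle|e^W|\rangle_\pi+14HB_1\,q_W(\pi),\qquad\eta(W)=\sup_\pi\{\mathcal E_W(\pi)-\tfrac12\operatorname{gap}(\pi)\}.
$$
Always $0\le\eta(W)\le32HB_1$. For $b\ge0$, also define
$$
F(b)=\sup_\pi\{\langle b\rangle_\pi-5\operatorname{gap}(\pi)\}.
$$
This functional is nonnegative, monotone and convex. Lemma C.3(a) gives $\langle b_i\rangle_\pi\le2\langle b_i\rangle_\pi^W+2HB_1q_W(\pi)$. Combining this with Lemma A.5, in an epoch with model $W$ we have
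$$
\tfrac12\operatorname{gap}(\pi_i)+F(b_i)\le4\langle b_i\rangle_{\pi_i}+2\eta(W).\tag{A.5}
$$
Lemma 4.1 and $\kappa=10^6$ also give
$$
186B_0U(\pi)/\kappa\le\tfrac12\operatorname{gap}(\pi)+G.\tag{A.6}
$$

**Lemma A.6 (Contraction).** Let $Q=Q_0+\tau HKL/c$. In an epoch with model $W$ and $n\le K$,
$$
\mathbb E\eta(W')\le\tfrac14\mathbb E\eta(W)+O(Q/n).
$$

*Proof.* Write $b_\Xi(x)=\min\{B_1,c\|\Xi\tilde x\|^2\}$. With $\Omega$ from Lemma 4.2, average over a fresh $\Xi\sim\mathsf N_m(\Omega)$ to define
$$
\bar b=\mathbb E_\Xi b_\Xi,\qquad\omega=\mathbb E_\Xi F(b_\Xi/2).
$$

*Step 1: the first pass controls $\omega$.* Suppose that $\Gamma_i\preceq\Omega$. Let $N$ be independent of $\Xi$, with independent centered Gaussian rows of covariance $\Gamma_i^{-1}-\Omega^{-1}$. Then $\Xi\pm N\sim\mathsf N_m(\Gamma_i)$. Since $\|\Xi x\|\le\max_\pm\|(\Xi\pm N)x\|$, we have $b_\Xi\le b_{\Xi+N}+b_{\Xi-N}$. Monotonicity and convexity of $F$ give
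$$
\omega\le\mathbb E_{\Xi'\sim\mathsf N_m(\Gamma_i)}F(b_{\Xi'}).
$$
The right side is nonnegative, and its expectation is $\mathbb EF(b_i)$. Average over $i$ and apply (A.5) and Lemma A.3:
$$
\mathbb E\bigl[\omega\,\mathbf 1\{\Gamma_{n+1}\preceq\Omega\}\bigr]\le2\,\mathbb E\eta(W)+O(Q_0/n).\tag{A.7}
$$

*Step 2: the warm-up controls second-order errors.* Work on the event of Lemma 4.2, and let $\Delta=W'-W^*$. For every $x$,
$$
\|\Delta x\|^2\le9\beta\|x\|^2_{\Omega^{-1}}\le9\beta^2\|x\|^2_{\bar\Lambda^{-1}}\le\gamma\|x\|^2_{\bar\Lambda^{-1}}.
$$
Hence $q_{W'}(\pi)\le13U(\pi)$. Considering the cases $\tilde x=x$ and $\tilde x\ne x$ in (A.3) gives
$$
|e_h^{W'}(x)|\le\min\{\tau,|g_h(x)^\top\Delta\tilde x|\}+\tau\min\{1,\gamma\|x\|^2_{\bar\Lambda^{-1}}\}.\tag{A.8}
$$
The last term contributes at most $H\tau U(\pi)$ along $\pi$.

*Step 3: the first-order error.* Abbreviate $g=g_h(x)$. By Lemma 4.2,
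$$
|g^\top\Delta\tilde x|\le|g^\top\Xi^+\tilde x|+|g^\top\Xi^-\tilde x|+7\|g\|\,\|\tilde x\|_{\Omega^{-1}}.
$$
The map $t\mapsto\min\{\tau,t\}$ is subadditive, so we treat the three terms separately. Put $\theta=c/(18\kappa L)$. For $z\ge0$,
$$
\min\{\tau,\|g\|z\}\le\|g\|^2/\theta+\kappa^{-1}\min\{B_1,cz^2/(18L)\}.\tag{A.9}
$$
Whenever $z\le\sqrt{18mL}\,\|\tilde x\|_{\Omega^{-1}}$, the last minimum is at most $24\bar b(x)$ by (A.2). This covers the third term. For the other two there are two cases.

If $m=d_{\mathcal S}$, take $z=\|\Xi^\pm\tilde x\|$. The last minimum in (A.9) is then at most $b_{\Xi^\pm}(x)$. Set $b^\circ=(\bar b+b_{\Xi^+}+b_{\Xi^-})/3$ and $\iota=0$.

If $m=\ell<d_{\mathcal S}$, consider
$$
Y_h^\pm(x)=|g_h(x)^\top\Xi^\pm x|-\sqrt{18\ell L}\,\|g_h(x)\|\,\|x\|_{\Omega^{-1}}.
$$
The function $g_h$ is deterministic. Given $\mathcal F$, the variable $g_h(x)^\top\Xi^\pm x$ is thus centered Gaussian with variance $\|g_h(x)\|^2\|x\|^2_{\Omega^{-1}}$. So Lemma A.2 applies conditionally on $\mathcal F$. Lemmas A.4 and C.2 give $\mathbb E\operatorname{Lip}(Y_h^\pm)\lesssim\tau\rho^2\beta$. We may therefore take $z=\sqrt{18mL}\,\|\tilde x\|_{\Omega^{-1}}$ at a total cost, along any policy, of at most
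$$
\iota=\sum_{h,\pm}\Bigl[\delta\operatorname{Lip}(Y_h^\pm)+\tau\sup_\pi\mathbb P_\pi\bigl(Y_h^\pm(x_h)>\delta\operatorname{Lip}(Y_h^\pm)\bigr)\Bigr].
$$
Here $\mathbb E\iota\lesssim H\delta\tau\rho^2\beta\lesssim\tau/K$. Set $b^\circ=\bar b$.

In both cases, convexity gives $\mathbb E[F(b^\circ/2)\mid\mathcal F]\le\omega$. By (A.8), (A.9) and Lemma A.4, for all $\pi$,
$$
\langle|e^{W'}|\rangle_\pi\le6\tau H/\theta+(72/\kappa)\langle b^\circ\rangle_\pi+H\tau U(\pi)+\iota.
$$

*Step 4: conclusion.* By definition, $\langle b^\circ\rangle_\pi\le10\operatorname{gap}(\pi)+2F(b^\circ/2)$. Since $HB_1=B_0/(\kappa\beta)$, we obtain
$$
\mathcal E_{W'}(\pi)\le\frac{24\tau H}\theta+\frac{288}\kappa\bigl(10\operatorname{gap}(\pi)+2F(b^\circ/2)\bigr)+\frac{186B_0U(\pi)}{\kappa\beta}+4\iota.
$$
After applying (A.6), the coefficient of $\operatorname{gap}(\pi)$ is $2880/\kappa+1/(2\beta)\le1/2$. So on the event of Lemma 4.2,
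$$
\eta(W')\le24\tau H/\theta+(576/\kappa)F(b^\circ/2)+G/\beta+4\iota.
$$
That event is contained in the $\mathcal F$-measurable event $\{\Gamma_{n+1}\preceq\Omega\}$. Since $F\ge0$, (A.7) bounds the expected contribution of the second term by $(1152/\kappa)\mathbb E\eta(W)+O(Q_0/n)$. Lemma 4.1 gives $\mathbb EG/\beta\lesssim Q_0/(\beta K_0)\le Q_0/K$. The complement of the event contributes $O(HB_1\delta)$. This and the remaining terms are $O(Q/K)$, and $n\le K$. ∎

### A.4 Regret Analysis

**Proof of Theorem 4.3.** (a) Epoch $j$ has $n_j=2^{j-1}K_0$ and starts after $(2^j-1)K_0$ episodes. Every epoch that starts therefore has $n_j\le K$, and there are at most $\log_2(1+\beta)\lesssim L$ of them. We complete the last epoch for the analysis, which can only increase the regret.

Let $\eta_j$ be the value of $\eta$ for the model of epoch $j$. On $\mathcal G_{K_0+1}$, (A.4) gives $\mathcal E_{\bar W}(\pi)\le4\zeta+186B_0U(\pi)/\kappa$. By (A.6), $\eta_1\le4\zeta+G$ on this event. Lemmas A.1 and 4.1 then give $n_1\mathbb E\eta_1\lesssim Q_0$. By Lemma A.6,
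$$
n_{j+1}\mathbb E\eta_{j+1}\le\tfrac12n_j\mathbb E\eta_j+O(Q).
$$
Hence $n_j\mathbb E\eta_j\lesssim Q$ for all $j$.

Each policy in an epoch is played twice. By (A.5) and Lemma A.3, each epoch has expected regret $O(Q)$. So does the warm-up, by Lemma 4.1. Thus $\mathbb E[R(K)]\lesssim QL$. Under (3.4), $K_0\zeta\lesssim\tau HK/c+1$, and so
$$
Q\lesssim\frac{\tau HKL}c+c\ell dL^2+\tau H^2\beta^2dL\lesssim\sqrt{d\ell\tau HK}\,L^{3/2}+\tau H^2\ell dD^3L^6.
$$

(b) These parameters satisfy the hypotheses of Lemma 4.1. Hence
$$
\mathbb E[R(K)]\lesssim Q_0=\tilde O\bigl(\sqrt{dD(\ell/m)\tau HK}+X\bigr),\qquad X=\tau H^2dD\ell/m.
$$
Also $R(K)\le HK$, and $\min\{HK,X\}\le\sqrt{HKX}$. This gives the first bound. The second follows from $\tau\le H$ and $\ell/m\le d$. ∎

## B Proofs of the Results in §5

### B.1 Proof of Theorem 5.1

*The instances.* Let $\sigma=1$, $\mathcal A=\{\pm1\}^u$, $p=1/(\tau-1)\le1/2$ and $J=\lfloor(d-1)/u\rfloor$. Then $Ju\ge d/4$. Partition $\mathbb R$ into intervals $I_0,\dots,I_J$ of standard normal measure $1-p,p/J,\dots,p/J$. Reserve one feature coordinate, and form $J$ blocks of $u$ further coordinates. Write $s^{(1)},s^{(2)}$ for the first two coordinates of the state.

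- If $s^{(2)}\in I_0$, the feature is $\operatorname{sgn}(s^{(1)})$ in the reserved coordinate and zero elsewhere.
- If $s^{(2)}\in I_j$ with $j\ge1$, it is $a/\sqrt u$ in block $j$ and zero elsewhere.

The reward is $\mathbf 1\{s^{(1)}>0\}$, and the initial state has $s^{(2)}\in I_0$. The first row of $W^*$ is $(\mu,w_1,\dots,w_J)$, padded with zeros, and the other rows vanish. Here
$$
\Phi(-\mu)=p/2,\qquad w_j\in\{\pm\varepsilon\}^u,\qquad\varepsilon^2=\frac{Ju}{4pHK}.
$$
We have $\mu^2\le2\log\tau$ and $\sum_j\|w_j\|^2=(Ju)^2/(4pHK)\le1$. Thus we may take $\rho^2=1+2\log\tau$.

*Values.* For $h\ge2$, the coordinate $s_h^{(2)}$ is independent of $s_h^{(1)}$ and of the past. Let $j_h$ be the index of its interval, $z_h=\mathbb E\operatorname{sgn}(s_h^{(1)})$ and $\lambda=(1-p)^2$. Then
$$
z_{h+1}=\lambda z_h+\mathbb E\bigl[\mathbf 1\{j_h\ge1\}\,\bigl(2\Phi(w_{j_h}^\top a_h/\sqrt u)-1\bigr)\bigr],
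$$
and the expected reward at step $h$ is $(1+z_h)/2$. So it is optimal to play $\operatorname{sgn}(w_j)$ in block $j$, and $\operatorname{sp}(V_h^*)\le1+1/(1-\lambda)\le\tau$.

All arguments of $\Phi$ in the recursion lie in $[-1,1]$. Each wrong sign played in a block at step $h\in\{2,\dots,H-1\}$ therefore costs at least a constant times $\omega_h\varepsilon/\sqrt u$, where $\omega_h=\sum_{i=0}^{H-1-h}\lambda^i$. Since $\lambda^i\ge1/16$ for $i\le1/p$, we have $\omega_h\ge\min\{H-h,\tau-1\}/16$. Hence $\sum_{h=2}^{H-1}\omega_h\gtrsim H\tau$.

*Testing.* We use Assouad's argument. Flipping one coordinate of $w_j$ shifts the transition mean by $2\varepsilon/\sqrt u$ at visits to block $j$, and nowhere else. The expected number of such visits is at most $KHp/J$. The Kullback–Leibler divergence between the two interaction laws is thus at most $2KHp\varepsilon^2/(Ju)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

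Fix an episode and a step $h\ge2$. Given the past, $s_h^{(1)}$ and the event $j_h=j$, the probability of playing $+1$ in the flipped coordinate is the same $[0,1]$-valued function of the past and $s_h^{(1)}$ in both instances. The event $j_h=j$ is independent of these observations. Averaged over the two instances, the sign is therefore wrong with probability at least $1/4$ given $j_h=j$. Averaging over all $w$ gives
$$
\mathbb E[R(K)]\gtrsim K\cdot H\tau\cdot p\cdot u\cdot\varepsilon/\sqrt u\gtrsim\sqrt{du\tau HK}.\qquad∎
$$

### B.2 Proof of Proposition 5.2

Here we use the original units of Wang and Li. `PlanEx` plans in the ridge estimate with regularizer $1$ and Gram matrix $\Lambda_k$. It draws $\xi_h^k\sim N(0,\sigma_k^2\Lambda_k^{-1})$, where
$$
\sigma_k^2=H^3\bigl[2\|W^*\|^2/\sigma^2+8\bigl(d_{\mathcal S}\log5+\log(4k^2)+\log\det\Lambda_k\bigr)\bigr].
$$
In our instance, $\sigma_k^2=O(\log K)$.

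*The instance.* Let $\mathcal A=\{-1,0,1\}$, $s_1=0$, $W^*=\sqrt3\,(1,\sigma)$ and
$$
\sqrt3\,\phi(s,a)=\begin{cases}(a,0),&s=0,\\(0,\operatorname{sgn}s),&0<|s|\le1/2\quad\text{(inner states)},\\(\operatorname{sgn}s,0),&|s|>1/2\quad\text{(outer states)}.\end{cases}
$$
Almost surely only the first action matters. Let $N=2\lceil C\log^2K\rceil$ for a large constant $C$. Let $\psi(t)=\Phi(1-t)-\Phi(-1-t)$, which satisfies $\psi'\le-1/5$ on $[1,2]$. Put $r_0=\psi(1+N^{-1/2}/2)/2$, and set
$$
r_1(s,a)=r_0|a|,\qquad r_2=\tfrac12,\qquad r_3(s,a)=\tfrac12+\tfrac12\mathbf 1\{|s|\le\sigma\}.
$$
A noise variable exceeds $1/4$ in absolute value with probability $O(K^{-4})$. If no noise variable in an episode does so, then $s_2,s_3$ are inner states after action $0$ and outer states after actions $\pm1$. Up to $O(K^{-4})$, the true values of these actions are $1+\psi(1)/2$ and $1+r_0$. So actions $\pm1$ have gap $\Omega(N^{-1/2})=\Omega(1/\log K)$.

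*A bad event.* The observations $y_i=\operatorname{sgn}(s)s'$ at successive inner states can be drawn in advance as independent $N(\sigma,\sigma^2)$ variables. The matrix $\Lambda_k$ is diagonal. After $N$ such observations, the fitted mean at an inner state is $\hat\theta\operatorname{sgn}(s)$ with $\hat\theta=\sum_{i\le N}y_i/(N+3)$. The perturbation at an inner state then has variance $\sigma_k^2/(N+3)$. Consider three events.

1. All $3K$ noise variables are smaller than $1/4$ in absolute value.
2. All perturbations are $O(\log K)$ in absolute value. Once $N$ inner observations are available, those at inner states are at most $1/2$ in absolute value.
3. $1+N^{-1/2}\le\hat\theta/\sigma\le2$.

For large $C$, the first two have probability $1-o(1)$ by Gaussian tail bounds and a union bound. The third has probability $\Phi(-1)-o(1)$. Suppose that all three hold. Inner observations then arise only from action $0$, two per episode. Consider any episode before which action $0$ has been played exactly $N/2$ times.

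*The planner's choice.* The fitted dynamics are odd: changing the sign of the first action changes the sign of the feature trajectory, in law. The expected unclipped perturbation is therefore odd in the first action. Clipping only raises rewards, so one of the actions $\pm1$ has perturbed value at least $1+r_0$.

For action $0$, the expected unclipped perturbation is zero. No clipping occurs at inner states, and in the fitted model $s_2$ and $s_3$ are both inner with probability $1-O(K^{-4})$. Its perturbed value is thus at most
$$
1+\psi(1+N^{-1/2})/2+O(K^{-3})<1+r_0.
$$
So action $0$ is never played again. With probability bounded away from zero, the regret is at least $(K-N/2)\cdot\Omega(1/\log K)$. ∎

## C Auxiliary Lemmas

**Lemma C.1 (Concentration).**

(a) (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $x_t$ be predictable vectors, let $\epsilon_t$ be conditionally standard normal scalars, and let $V_t=V_0+\sum_{i\le t}x_ix_i^\top$ with a fixed $V_0\succ0$. With probability at least $1-\delta'$, for all $t$,
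$$
\Bigl\|\sum_{i\le t}\epsilon_ix_i\Bigr\|^2_{V_t^{-1}}\le2\log(1/\delta')+\log(\det V_t/\det V_0).
$$

(b) (Tropp, 2012, Theorem 1.4.) Let $X_i$ be independent centered symmetric $d\times d$ matrices with $\|X_i\|\le\alpha$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then
$$
\mathbb P\Bigl(\Bigl\|\sum_iX_i\Bigr\|\ge t\Bigr)\le2d\exp\Bigl(-\frac{t^2/2}{v+\alpha t/3}\Bigr).
$$

**Lemma C.2 (Gaussian Bounds).** For every $p\ge1$, $\mathbb P(\chi_p^2\ge p/2)\ge1/12$. For $p\le\ell$, $\mathbb P(\chi^2_p>18\ell L)\le\delta^{4\ell}$. If $Z$ is a $p\times d$ standard Gaussian matrix with $p\le d_{\mathcal S}$, then $\mathbb P(\|Z\|^2>\beta)\le\delta$ and $\mathbb E\|Z\|^2\lesssim\beta$.

*Proof.* The first bound is the Paley–Zygmund inequality with $\mathbb E(\chi_p^2)^2\le3p^2$. The second follows from $\mathbb Ee^{\chi_p^2/4}=2^{p/2}$ and Markov's inequality. The last two follow from $\mathbb P(\|Z\|>\sqrt p+\sqrt d+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). ∎

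**Lemma C.3 (Change of Model).** Write $q(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

(a) If $0\le X\le B$, then $\mathbb E_PX\le2\mathbb E_QX+2B\,q(P,Q)$.

(b) Let $P$ and $Q$ be the trajectory laws of one policy under two KNR parameters with difference $\Delta$. Then
$$
q(P,Q)\le13\,\mathbb E_P\min\Bigl\{1,\sum_h\|\Delta x_h\|^2\Bigr\}.
$$

*Proof.* Part (a) follows from $dP\le2\,dQ+2(\sqrt{dP}-\sqrt{dQ})^2$.

For (b), call the expectation $y$. Let $T$ be the first $h$ with $\sum_{i\le h}\|\Delta x_i\|^2>1$, or $\infty$ if there is none. Then $P(T\le H)\le y$. Let $Q'$ use the transitions of $Q$ at steps $h<T$ and those of $P$ from step $T$ on. By the chain rule,
$$
q(P,Q')\le\operatorname{KL}(P\|Q')=\tfrac12\mathbb E_P\sum_{h<T}\|\Delta x_h\|^2\le y/2.
$$
The laws $Q$ and $Q'$ agree on $\{T=\infty\}$. Hence $q(Q,Q')\le2Q'(T\le H)\le6y$, where the last step uses (a). Finally, $q(P,Q)\le2q(P,Q')+2q(Q',Q)\le13y$. ∎

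**Lemma C.4 (Elliptical Potential).** Let $M_1\succ0$ be a $d\times d$ matrix and $M_{i+1}=M_i+\sum_hz_{i,h}z_{i,h}^\top$. If $M_{n+1}\preceq\delta^{-1}M_1$, then
$$
\sum_{i\le n}\min\Bigl\{1,\sum_h\|z_{i,h}\|^2_{M_i^{-1}}\Bigr\}\le2dL.
$$

*Proof.* We have $\min\{1,t\}\le2\log(1+t)$ for $t\ge0$, and $1+\operatorname{tr}X\le\det(I+X)$ for $X\succeq0$. So the $i$-th term is at most $2\log(\det M_{i+1}/\det M_i)$, and the sum telescopes. ∎
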